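# ON GENERALIZED STRONGLY NONLINEAR VARIATIONAL-LIKE INEQUALITIES WITH NONCONCAVE KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized strongly nonlinear variational-like inequality of Liu, Sun, Shim and Kang in a Hilbert space, under their monotonicity assumptions. Their contraction condition is replaced by an explicit and best possible inequality $m>0$. Under this inequality, their concavity assumption on the kernel $\eta$ is replaced by necessary and sufficient conditions for unique solvability for every right-hand side, in two settings. In the first, the mapping is demicontinuous and $\eta$ satisfies a condition of $C^{1,1}$ type. In the second, $\eta$ need not be smooth and the mapping is pointwise little Hölder with exponent $(\delta-\omega)/(\delta+\omega)$, where $\delta$ and $\omega$ are the Lipschitz and strong monotonicity constants of $\eta$. An example shows that this last hypothesis cannot be replaced by continuity, or by any Hölder exponent below $1$ that is independent of the kernel.

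*Mathematics subject classification (2020):* 47J20, 47H05, 49J40.

*Key words and phrases:* Variational-like inequality, $\eta$-monotone mapping, nonconcave kernel, surjectivity, Hölder continuity.

## 1. Introduction

Variational-like inequalities, in which the difference $v-u$ is replaced by a kernel $\eta(v,u)$, have been widely studied; see [5]–[7], [10]–[13] and [16]. Liu, Sun, Shim and Kang [12, Theorem 3.1] treated existence and uniqueness for problem (2.1) below under a contraction condition on the constants and a concavity condition on $\eta$. Liu–Chen–Ume–Kang [11] and Liu–Zheng–Ume–Kang [13] studied further problems by the auxiliary principle and KKM theory, and Inoan [7] used a theorem of Brézis–Nirenberg–Stampacchia type. Such methods, like the equilibrium theory of Blum–Oettli [1], need some form of convexity in the test variable. For $\eta(v,u)=v-u$, general existence theorems are due to Migórski–Ochal–Sofonea [14] and Gwinner (see [19, Theorem 2.7]). Brito–Lara–Yuan [2] recently proved surjectivity theorems for nonmonotone operators under a radial sign condition and hypotheses of compactness or weak continuity type.

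The concavity condition of [12] is restrictive: if it holds for every right-hand side, then $\eta$ is affine in each argument. In this paper we keep the monotonicity assumptions of [12], replace the contraction condition by the positivity of the number $m$ in (2.2), and characterize solvability for every right-hand side without concavity.

For smooth kernels and demicontinuous mappings, the characterization is a pointwise condition that does not involve the mappings (Theorem 3.1). For nonsmooth kernels and mappings that are little Hölder with exponent $(\delta-\omega)/(\delta+\omega)$, it is the solvability of a model inequality (Theorem 3.2). These theorems apply to nonaffine kernels on the whole space and on balls, under the conditions of Corollaries 3.1 and 3.2. Section 4 shows that $m>0$ cannot be relaxed for any choice of the constants, and that continuity alone does not suffice for nonsmooth kernels. It also shows that the numerical conditions printed in [12, Theorem 3.1] need a correction.

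## 2. Preliminaries

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$. We are given mappings $A,C,E,F:K\to H$, $N,M:H\times H\to H$ and $\eta:K\times K\to H$. The functions $a:H\times H\to\mathbb R$ and $b:K\times K\to\mathbb R$ satisfy the following conditions with constants $c,q\ge0$:

(C1) $a$ is continuous and bilinear, and $a(v,v)\ge c\|v\|^2$ for all $v\in H$;

(C2) $b$ is convex and lower semicontinuous in the second argument;

(C3) $|b(u,v)-b(u,v')-b(u',v)+b(u',v')|\le q\|u-u'\|\|v-v'\|$ for all $u,u',v,v'\in K$.

Put
$$Tu=N(Au,Cu)-M(Eu,Fu),\qquad \varphi(u,v)=a(u,v-u)+b(u,v)-b(u,u).$$
Given $g\in H$, the problem is to find $u\in K$ such that
$$\langle Tu+g,\eta(v,u)\rangle+\varphi(u,v)\ge0,\quad\forall v\in K.\tag{2.1}$$

**Special Cases**

(A) In [12], $c>0$, and $b$ is linear in the first argument, convex in the second, and satisfies $|b(u,v)|\le q\|u\|\|v\|$ and $b(u,v)-b(u,w)\le b(u,v-w)$. Then $|b(u,v)-b(u,w)|\le q\|u\|\|v-w\|$, so (C2) and (C3) hold.

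(B) For $a=0$ and $M=0$, (2.1) is the Hilbert space form of the problem of Ding [5].

**DEFINITION 2.1.**

(1) $\eta$ is a *kernel* with constants $0<\omega\le\delta$ if it is continuous in each argument and, for all $u,v\in K$,
$$\eta(u,v)=-\eta(v,u),\quad \|\eta(u,v)\|\le\delta\|u-v\|,\quad\langle\eta(u,v),u-v\rangle\ge\omega\|u-v\|^2.$$

(2) A kernel is *$\Lambda$-smooth*, where $\Lambda\ge0$, if for all $u,v,w\in K$ and $t\in[0,1]$,
$$\|\eta(tv+(1-t)w,u)-t\eta(v,u)-(1-t)\eta(w,u)\|\le\Lambda t(1-t)\|v-w\|^2.$$

(3) $S:K\to H$ is *demicontinuous* if $u_n\to u$ implies $Su_n\rightharpoonup Su$.

(4) $S:K\to H$ is *little Hölder* with exponent $\beta\in[0,1)$ if, for each $u\in K$, $\|Sv-Su\|=o(\|v-u\|^\beta)$ as $v\to u$. No uniformity in $u$ is required, and for $\beta=0$ this is continuity.

(5) A mapping $G:K\to2^H$, possibly with empty values and identified with its graph, is *$\eta$-strongly monotone* with constant $m_0>0$ if
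$$\langle y-y',\eta(u,u')\rangle\ge m_0\|u-u'\|^2,\quad\forall(u,y),(u',y')\in G.$$

A kernel is $\Lambda$-smooth whenever each $\eta(\cdot,u)$ has a derivative with Lipschitz constant $2\Lambda$. For a $\Lambda$-smooth kernel, the function $v\mapsto\langle z,\eta(v,u)\rangle+\Lambda\|z\|\|v-u\|^2$ is convex for every $z\in H$ and $u\in K$.

From now on $\eta$ is a kernel with constants $\omega,\delta$. The monotonicity assumptions are those of [12]. For constants $\xi,\varrho\ge0$ and $0\le\tau\le k$, and all $u,v\in K$ and $w\in H$:

(C4) $\langle N(Au,w)-N(Av,w),\eta(u,v)\rangle\ge\xi\|u-v\|^2$ and $\langle N(w,Cu)-N(w,Cv),\eta(u,v)\rangle\ge0$;

(C5) $\langle M(Eu,w)-M(Ev,w),\eta(u,v)\rangle\le-\varrho\|u-v\|^2$;

(C6) $\langle M(w,Fu)-M(w,Fv),u-v\rangle\le-\tau\|u-v\|^2$ and $\|M(w,Fu)-M(w,Fv)\|\le k\|u-v\|$.

Define
$$m=\xi+\varrho+c-q+\omega\tau-\sqrt{(\delta^2-\omega^2)(k^2-\tau^2)},\tag{2.2}$$
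$$\alpha=\frac{\delta+\omega}{2\omega},\qquad\beta=\frac{\delta-\omega}{\delta+\omega},\qquad\text{so that}\quad 1+\alpha\beta=\alpha.\tag{2.3}$$
We use the $\eta$-subdifferential (see [6], [10]) of $\varphi(u,\cdot)$ at $u$:
$$Bu=\{\zeta\in H:\langle\zeta,\eta(v,u)\rangle\le\varphi(u,v),\ \forall v\in K\}.$$
Thus $u$ solves (2.1) if and only if $-g\in Tu+Bu$.

**LEMMA 2.1.** [1], [3] *Let $D\subset H$ be nonempty, closed and convex, and let $f:D\times D\to\mathbb R$ vanish on the diagonal. Suppose that $f$ is upper semicontinuous in the first argument, convex and lower semicontinuous in the second, and that $f(u,v)+f(v,u)\le-\kappa\|u-v\|^2$ on $D\times D$ for some $\kappa>0$. Then there is a unique $u\in D$ with $f(u,v)\ge0$ for all $v\in D$.*

This is the existence and uniqueness of the resolvent at $0$, with parameter $1/\kappa$, of the monotone bifunction $f(u,v)-\kappa\langle u,v-u\rangle$; see [3, Lemma 2.12].

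**LEMMA 2.2.** [4] *Let $D\subset H$ be nonempty, bounded, closed and convex. Let $\Gamma\subset H\times D$ satisfy $\langle s_1-s_2,z_1-z_2\rangle\ge0$ for all $(z_1,s_1),(z_2,s_2)\in\Gamma$. Then for each $p\in H$ there is $s\in D$ with $\langle s-s_1,p-z_1\rangle\ge0$ for all $(z_1,s_1)\in\Gamma$.*

**LEMMA 2.3.** *Assume (C1)–(C6).*

(a) *$\varphi$ is upper semicontinuous in the first argument, and for all $u,v\in K$,*
$$\varphi(u,v)+\varphi(v,u)\le(q-c)\|u-v\|^2,\qquad\langle Tu-Tv,\eta(u,v)\rangle\ge(m+q-c)\|u-v\|^2.\tag{2.4}$$

(b) *If $m>0$, then $T+B$ is $\eta$-strongly monotone with constant $m$. If $\sigma>0$ and $\sigma\omega>q-c$, then $\sigma I+B$ is $\eta$-strongly monotone.*

(c) *If $S:K\to H$ is demicontinuous, then $S+B$ has closed graph.*

*Proof.* (a) The first inequality follows from (C1) and (C3). By (C3),
$$b(u,v)-b(u,u)\le b(u_0,v)-b(u_0,u)+q\|u-u_0\|\|v-u\|,$$
so (C2) gives upper semicontinuity at each $u_0\in K$.

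Let $x=u-v\ne0$, $e=\eta(u,v)$ and $w=M(Ev,Fv)-M(Ev,Fu)$. Changing one argument at a time and using (C4) and (C5), we get
$$\langle Tu-Tv,e\rangle\ge(\xi+\varrho)\|x\|^2+\langle w,e\rangle.$$
The components of $e$ and $w$ along $x/\|x\|$ are at least $\omega\|x\|$ and $\tau\|x\|$. Their components orthogonal to $x$ therefore have norms at most $\sqrt{\delta^2-\omega^2}\,\|x\|$ and $\sqrt{k^2-\tau^2}\,\|x\|$. This proves the second inequality.

(b) For $\zeta\in Bu$ and $\zeta'\in Bv$, adding the two defining inequalities gives $\langle\zeta-\zeta',\eta(u,v)\rangle\ge(c-q)\|u-v\|^2$. Both assertions follow.

(c) Let $u_n\to u$, $y_n\to y$ and $y_n-Su_n\in Bu_n$. For $v\in K$ we have $y_n-Su_n\rightharpoonup y-Su$ and $\eta(v,u_n)\to\eta(v,u)$. Hence $\langle y-Su,\eta(v,u)\rangle\le\limsup_n\varphi(u_n,v)\le\varphi(u,v)$. ∎

The next lemma is a form of the classical continuity method.

**LEMMA 2.4.** *Let $G$ be $\eta$-strongly monotone with constant $m_0$, and let $\sigma,\sigma'\ge0$.*

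(a) *$J_\sigma=(G+\sigma I)^{-1}$ is single-valued and Lipschitz with constant $\delta/m_0$ on $\operatorname{ran}(G+\sigma I)$. This range is closed if $G$ has closed graph.*

(b) *If $(u_0,y_0)\in G$ and $y_0+\sigma u_0$ is interior to $\operatorname{ran}(G+\sigma I)$, then $y_0+\sigma'u_0$ is interior to $\operatorname{ran}(G+\sigma'I)$.*

(c) *If $G+\sigma I$ is surjective, then so is $G+\sigma'I$.*

*Proof.* For $(u,y),(u',y')\in G$,
$$m_0\|u-u'\|^2\le\langle(y+\sigma u)-(y'+\sigma u'),\eta(u,u')\rangle.$$
This gives the Lipschitz bound. In particular, if $(u_n,y_n)\in G$ and $y_n+\sigma u_n$ converges, then $u_n$ and $y_n$ converge. This proves (a).

For (b) and (c) we use only the Lipschitz bound, so we may translate a point $(u_0,y_0)$ of the graph to $(0,0)$. Suppose that $|\sigma-\sigma'|\le m_0/(2\delta)$ and that $J_\sigma$ is defined on the ball $\|z\|\le r$. For $\|p\|\le r/2$, the mapping $z\mapsto p+(\sigma-\sigma')J_\sigma z$ is a contraction of that ball into itself. Its fixed point $z$ satisfies $p\in(G+\sigma'I)J_\sigma z$. Finitely many such steps prove (b). Their number does not depend on $r$, so (c) follows as well. ∎

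The following lemma is the main tool for nonsmooth kernels. It shows that a ball omitted by the range of $I+\lambda G$ produces a ball of controlled size and position omitted by the range of $I+\frac\lambda2G$.

**LEMMA 2.5.** *Let $G$ be $\eta$-strongly monotone with nonempty graph. For $\lambda>0$ put $d_\lambda(p)=\operatorname{dist}(p,\operatorname{ran}(I+\lambda G))$.*

(a) *Let $(u,y),(u',y')\in G$, $x=u-u'$, $w=\lambda(y-y')$ and $z=x+w$. Then*
$$\|x\|\le2\alpha\|z\|,\qquad\|w\|\le2\alpha\|z\|,\qquad\langle w,z\rangle\le\alpha\|z\|^2.\tag{2.5}$$

(b) *For $(u_0,y_0)\in G$, $p\in H$ and $0<\theta<2^{-\alpha}$, there is $p'\in H$ such that*
$$d_{\lambda/2}(p')=\theta\, d_\lambda(p),\qquad\|p'-u_0-\tfrac\lambda2y_0\|\le2^{10\alpha}\|p-u_0-\lambda y_0\|.$$

*Proof.* (a) Since $\alpha\ge1$, we may assume $x\ne0$. With $e=\eta(u,u')$ we have $\langle z,e\rangle\ge\langle x,e\rangle\ge\omega\|x\|^2$. Hence $\|x\|\le(\delta/\omega)\|z\|=(2\alpha-1)\|z\|$, which gives the first two inequalities.

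As in the usual proof of Buzano's inequality, consider the reflected vector $e^*=2\langle z,e\rangle z/\|z\|^2-e$. Since $\|e^*\|=\|e\|$,
$$\frac{2\langle z,e\rangle\langle z,x\rangle}{\|z\|^2}=\langle e,x\rangle+\langle e^*,x\rangle\ge-(\delta-\omega)\|x\|^2.$$
Thus $\langle z,x\rangle\ge-\frac{\delta-\omega}{2\omega}\|z\|^2=(1-\alpha)\|z\|^2$, which is the third inequality.

(b) We use only (2.5), so we may assume $(u_0,y_0)=(0,0)$. Then $d_\lambda(p)\le\|p\|$. Let $0<h\le1/(16\alpha)$. We first find $p_1$ with
$$d_{(1-h)\lambda}(p_1)\ge(1-\alpha h)d_\lambda(p),\qquad\|p_1\|\le(1+10\alpha h)\|p\|.\tag{2.6}$$

For $(u,y)\in G$ write $z=u+\lambda y$, and call $(u,y)$ *near* if $\|z-p\|\le2\|p\|$. By (2.5), the pairs $(z,\alpha z-\lambda y)$ coming from near points form a monotone set, and they satisfy $\|\alpha z-\lambda y\|\le3\alpha\|z\|\le9\alpha\|p\|$. Apply Lemma 2.2 with the ball of radius $9\alpha\|p\|$ about $0$ to obtain $s$, and put $v=\alpha p-s$. Then $\|v\|\le10\alpha\|p\|$, and for all near points
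$$\langle v-\lambda y,p-z\rangle\le\alpha\|p-z\|^2.$$
Set $p_1=p-hv$. For every $(u,y)\in G$,
$$p_1-u-(1-h)\lambda y=(p-z)-h(v-\lambda y).\tag{2.7}$$

If $(u,y)$ is near, taking the inner product with $p-z$ shows that (2.7) has norm at least $(1-\alpha h)\|p-z\|\ge(1-\alpha h)d_\lambda(p)$. Otherwise $\|p\|<\frac12\|p-z\|$ and $\|z\|\le\frac32\|p-z\|$, so $\|v-\lambda y\|\le8\alpha\|p-z\|$. In that case (2.7) has norm at least $\frac12\|p-z\|\ge\|p\|\ge d_\lambda(p)$. This proves (2.6).

Apply (2.6) $n$ times with $h=1-2^{-1/n}$. We have $nh\le\log2$ and $(1-\alpha h)^n\to2^{-\alpha}$. For large $n$ we therefore obtain $p_n$ with $d_{\lambda/2}(p_n)\ge\theta d_\lambda(p)$ and $\|p_n\|\le2^{10\alpha}\|p\|$. Since $d_{\lambda/2}$ is continuous and vanishes at $0$, we can take $p'=tp_n$ for a suitable $t\in[0,1]$. ∎

## 3. Existence Theorems

We first treat smooth kernels and then general kernels. No concavity is assumed in either case.

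**THEOREM 3.1.** *Assume (C1)–(C6) and $m>0$. Let $\eta$ be a $\Lambda$-smooth kernel and let $T$ be demicontinuous. Then (2.1) has a solution for every $g\in H$ if and only if the following condition holds.*

(P) *Whenever $u\in K$ and $\zeta\in H$ satisfy*
$$\langle\zeta,\eta(v,u)\rangle\le\varphi(u,v)+\Lambda\|\zeta\|\|v-u\|^2,\quad\forall v\in K,\tag{3.1}$$
*they also satisfy $\langle\zeta,\eta(v,u)\rangle\le\varphi(u,v)$ for all $v\in K$.*

*In that case the solution $u_g$ is unique, and*
$$\|u_g-u_{g'}\|\le\frac\delta m\|g-g'\|,\quad\forall g,g'\in H.\tag{3.2}$$

*Proof.* Put $G=T+B$. Solvability for every $g$ means that $G$ is surjective. By Lemmas 2.3 and 2.4(a), solutions are unique and satisfy (3.2), and $\operatorname{ran}G$ is closed.

*Necessity.* Let $G$ be surjective and let $u,\zeta$ satisfy (3.1). Choose $\sigma>0$ with $\sigma\omega\ge\Lambda\|\zeta\|$. By Lemma 2.4(c), there are $w\in K$ and $\zeta'\in Bw$ such that
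$$Tw+\zeta'+\sigma w=Tu+\zeta+\sigma u.$$
Add (3.1) with $v=w$ to the inequality $\langle\zeta',\eta(u,w)\rangle\le\varphi(w,u)$. By (2.4), this gives
$$\langle\zeta-\zeta',\eta(u,w)\rangle\ge(c-q-\Lambda\|\zeta\|)\|u-w\|^2.$$
Consequently
$$0=\langle Tu-Tw+\zeta-\zeta'+\sigma(u-w),\eta(u,w)\rangle\ge m\|u-w\|^2.$$
Hence $w=u$ and $\zeta=\zeta'\in Bu$, which is (P).

*Sufficiency.* Assume (P). We claim that for any $u_0\in K$ and $y_0\in H$ there is $\sigma>0$ such that
$$y+\sigma u_0\in\operatorname{ran}(G+\sigma I)\quad\text{whenever }\|y-y_0\|\le1.\tag{3.3}$$

A demicontinuous mapping is locally bounded, because weakly convergent sequences are bounded. Choose $r>0$ such that $4\Lambda r\le\omega$ and $T$ is bounded on $D=\{u\in K:\|u-u_0\|\le r\}$. Put $\kappa=1+\|y_0\|+\sup_D\|Tu\|$, and let $\sigma>0$ satisfy $\sigma\omega\ge8\Lambda\kappa$. Then
$$\Lambda_\sigma:=\Lambda(\kappa+\sigma r)\le\tfrac38\sigma\omega.$$
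For $\|y-y_0\|\le1$ and $u,v\in D$, define
$$\zeta(u)=y-Tu-\sigma(u-u_0),\qquad f(u,v)=\varphi(u,v)-\langle\zeta(u),\eta(v,u)\rangle+\Lambda_\sigma\|v-u\|^2.$$
Since $\Lambda\|\zeta(u)\|\le\Lambda_\sigma$, the function $f(u,\cdot)$ is convex. It is also lower semicontinuous, and $f(\cdot,v)$ is upper semicontinuous. By (2.4),
$$f(u,v)+f(v,u)\le-(m+\sigma\omega-2\Lambda_\sigma)\|u-v\|^2\le-m\|u-v\|^2.$$
Lemma 2.1 gives $u\in D$ with $f(u,v)\ge0$ for all $v\in D$. Taking $v=u_0$ and using (2.4), we obtain
$$\tfrac58\sigma\omega\|u-u_0\|^2\le\kappa\delta r+\varphi(u,u_0)\le\kappa\delta r+qr^2-\inf_D\varphi(u_0,\cdot).$$
The infimum is finite, since $\varphi(u_0,\cdot)$ has a continuous affine minorant. The right-hand side does not depend on $\sigma$ or $y$. We may therefore fix $\sigma$ so large that $\|u-u_0\|<r$ for every $y$ under consideration.

Write $\zeta=\zeta(u)$ and
$$\psi(v)=\varphi(u,v)-\langle\zeta,\eta(v,u)\rangle+\Lambda\|\zeta\|\|v-u\|^2.$$
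This function is convex on $K$ and vanishes at $u$. For $v\in K$ and small $t>0$, the point $v_t=u+t(v-u)$ lies in $D$, so
$$t\psi(v)\ge\psi(v_t)\ge f(u,v_t)-\Lambda_\sigma t^2\|v-u\|^2\ge-\Lambda_\sigma t^2\|v-u\|^2.$$
Dividing by $t$ and letting $t\to0^+$ yields (3.1). By (P), $\zeta\in Bu$. Thus $y+\sigma u_0=Tu+\zeta+\sigma u\in(G+\sigma I)u$, which proves (3.3).

By (3.3), the graph of $G$ is nonempty. Applying (3.3) and Lemma 2.4(b) at each $(u_0,y_0)\in G$, we see that $\operatorname{ran}G$ is open. Since it is also closed and nonempty, it equals $H$. ∎

**THEOREM 3.2.** *Assume (C1)–(C6) and $m>0$. Let $\eta$ be any kernel with constants $\omega,\delta$, and let $T$ be little Hölder with exponent $\beta=(\delta-\omega)/(\delta+\omega)$. Fix $\sigma>0$ with $\sigma\omega>q-c$. Then (2.1) has a solution for every $g\in H$ if and only if the model inequality*
$$\langle\sigma u+g,\eta(v,u)\rangle+\varphi(u,v)\ge0,\quad\forall v\in K,\tag{3.4}$$
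*has a solution $u\in K$ for every $g\in H$. In that case the solution of (2.1) is unique and satisfies (3.2).*

*Proof.* Uniqueness and (3.2) follow as before. By Lemma 2.3, both $T+B$ and $\sigma I+B$ are $\eta$-strongly monotone and have closed graphs. Let $G$ be either of them, and write the other as $G'=G+S$. Then $S=\pm(\sigma I-T)$ is little Hölder with exponent $\beta$, because $\beta<1$. Suppose that $G'$ is surjective and $G$ is not.

The graph of $G$ is nonempty, since that of $G'$ is. By Lemma 2.4, $\operatorname{ran}(I+G)$ is a closed proper subset of $H$. With $d_\lambda$ as in Lemma 2.5, choose $p_0$ with $d_1(p_0)=2\rho>0$. Put
$$\lambda_n=2^{-n},\qquad r_n=\rho(1+2^{-n})\lambda_n^\alpha,$$
so that $r_0=2\rho$ and $r_{n+1}/r_n<2^{-\alpha}$. Given $p_n$ with $d_{\lambda_n}(p_n)=r_n$, choose $(u_n,y_n)\in G$ with
$$\|p_n-u_n-\lambda_ny_n\|\le2r_n.\tag{3.5}$$
Lemma 2.5(b) then provides $p_{n+1}$ with
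$$d_{\lambda_{n+1}}(p_{n+1})=r_{n+1},\qquad\|p_{n+1}-u_n-\lambda_{n+1}y_n\|\le2^{10\alpha+1}r_n.$$
The sequences constructed in this way satisfy
$$\|(u_{n+1}-u_n)+\lambda_{n+1}(y_{n+1}-y_n)\|\le2r_{n+1}+2^{10\alpha+1}r_n.$$
By (2.5), $\|u_{n+1}-u_n\|=O(\lambda_n^\alpha)$. Hence $u_n$ converges to some $\bar u\in K$, and $\|u_n-\bar u\|=O(\lambda_n^\alpha)$.

By Lemma 2.4(c), $I+\lambda_nG'$ is surjective. Choose $(v_n,y_n')\in G'$ with
$$v_n+\lambda_ny_n'=p_n+\lambda_nSu_n.$$
We also have $(u_n,y_n+Su_n)\in G'$. Applying (2.5) to $G'$ and using (3.5), we get $\|v_n-u_n\|\le4\alpha r_n$. Thus $\|v_n-\bar u\|=O(\lambda_n^\alpha)$.

Finally, $(v_n,y_n'-Sv_n)\in G$, and therefore
$$\begin{aligned}\rho\lambda_n^\alpha\le d_{\lambda_n}(p_n)&\le\|v_n+\lambda_n(y_n'-Sv_n)-p_n\|=\lambda_n\|Su_n-Sv_n\|\\&\le\lambda_n\big(\|Su_n-S\bar u\|+\|Sv_n-S\bar u\|\big)=o(\lambda_n^{1+\alpha\beta}).\end{aligned}$$
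This contradicts (2.3). ∎

When convexity is available for one particular $g$, known theory applies, and only the constant $m$ is new.

**THEOREM 3.3.** *Assume (C1)–(C6) and $m>0$, and let $T$ be demicontinuous. Let $g\in H$ be such that $v\mapsto\langle Tu+g,\eta(v,u)\rangle+b(u,v)$ is convex for each $u\in K$. Then (2.1) has a unique solution.*

*Proof.* By Lemma 2.3(a), the left-hand side of (2.1) satisfies the hypotheses of Lemma 2.1 with $\kappa=m$. ∎

We next verify the conditions of Theorems 3.1 and 3.2 in cases where the kernel need not be affine.

**COROLLARY 3.1.** *Assume (C1)–(C6) and $m>0$. Let $K=H$ and $\varphi=0$, as happens when $b=-a$. Suppose that either $\eta$ is $\Lambda$-smooth for some $\Lambda$ and $T$ is demicontinuous, or $T$ is little Hölder with exponent $\beta$. Then $T$ is a bijection of $H$, and $T^{-1}(-g)$ is the unique solution of (2.1).*

*Proof.* If (3.1) holds with some $\Lambda\ge0$, taking $v=u+t\zeta$ gives $\omega t\|\zeta\|^2\le\Lambda t^2\|\zeta\|^3$ for all $t>0$. Hence $\zeta=0$. Thus (P) holds, $Bu=\{0\}$ for all $u$, and $u=-g/\sigma$ solves (3.4). Apply Theorem 3.1 or Theorem 3.2. ∎

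The geometric idea of the next corollary comes from Polyak's convexity principle [17].

**COROLLARY 3.2.** *Assume (C1)–(C6) and $m>0$, let $T$ be demicontinuous, and let $K=\{u:\|u\|\le R\}$ with $R>0$. Let $\eta$ be the restriction of a $\Lambda$-smooth kernel on $H$, with constants $\omega,\delta$, that is Fréchet differentiable in the first argument. Suppose that, for each $u\in K$, $\varphi(u,\cdot)$ is Lipschitz on $K$ with constant $\ell$ and $\varphi(u,\cdot)-\nu\|\cdot\|^2$ is convex, where $\ell,\nu\ge0$. If*
$$2\Lambda R\le\omega\quad\text{and}\quad\Lambda\ell\le\nu\omega,$$
*then (2.1) has a unique solution for every $g\in H$.*

*Proof.* We verify (P). Let $u,\zeta$ satisfy (3.1), and put $\psi(v)=\varphi(u,v)-\langle\zeta,\eta(v,u)\rangle$. Fix $v\in K$ and let $v_t=u+t(v-u)$ for $0<t<1$. Then
$$\psi(v_t)\le t\psi(v)+t(1-t)(\Lambda\|\zeta\|-\nu)\|v-u\|^2.\tag{3.6}$$
By (3.1), $\psi(v_t)\ge-O(t^2)$, so $\psi(v)\ge(\nu-\Lambda\|\zeta\|)\|v-u\|^2$. This is nonnegative if $\omega\|\zeta\|\le\ell$.

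Now let $\omega\|\zeta\|>\ell$. Put $e=\zeta/\|\zeta\|$ and $s=t(1-t)\|v-u\|^2/(2R)\le R/2$. Since $\|v_t\|^2\le R^2-2Rs\le(R-s)^2$, we have $v_t+se\in K$. The derivative $L$ of $\eta(\cdot,u)$ at $u$ satisfies $\langle Le,e\rangle\ge\omega$. Hence
$$-O(t^2)\le\psi(v_t+se)\le\psi(v_t)+s(\ell-\omega\|\zeta\|)+o(t).$$
Insert (3.6), divide by $t$ and let $t\to0^+$. The result is
$$\psi(v)\ge\Big[\Big(\nu-\frac{\Lambda\ell}\omega\Big)+(\omega\|\zeta\|-\ell)\Big(\frac1{2R}-\frac\Lambda\omega\Big)\Big]\|v-u\|^2\ge0.$$
Thus (P) holds, and Theorem 3.1 applies. ∎

For example, let $R=1$, $a(u,v)=\langle u,v\rangle$ and $b(u,v)=\|v\|^2+\|u\|\|v\|$. Then $c=q=\nu=1$ and $\ell=4$, and the two conditions reduce to $4\Lambda\le\omega$. If $\eta$ is not affine in its first argument on $K$, the convexity required in Theorem 3.3 fails for suitable large $g$.

**REMARK 3.1.** In [12], the functions $u\mapsto\langle N(x,y)+g,\eta(v,u)\rangle$ and $u\mapsto\langle M(x,y),\eta(u,v)\rangle$ are assumed concave. If this is required for one $g$, skew-symmetry gives the convexity in Theorem 3.3. If it is required for all $g$, then $\langle z,\eta(v,\cdot)\rangle$ is concave for all $z\in H$, so $\eta$ is affine in each argument. This is the case $\Lambda=0$ of Theorem 3.1, in which (P) holds trivially. The conditions on the constants are compared in Remark 4.1.

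**REMARK 3.2.** For $\omega=\delta$ we have $\eta(u,v)=\delta(u-v)$ and $\beta=0$. The second case of Corollary 3.1 is then Minty's theorem [15] for continuous strongly monotone mappings. The passage from approximate to exact solvability in Theorem 3.2 is in the spirit of Kobayashi's range condition [9] for dissipative operators, where the admissible error is $o(\lambda)$. Here it is $o(\lambda^\alpha)$.

## 4. Examples and Sharpness Theorems

We first show that the condition $m>0$ is optimal, even for linear data.

**THEOREM 4.1.** *Let $0<\omega\le\delta$, $0\le\tau\le k$ and $\xi,\varrho,c,q\ge0$ be any constants with $m\le0$. Then there are linear data in the plane, on a half-line $K$, that satisfy (C1)–(C6) with these constants and a $0$-smooth kernel, such that (2.1) has no solution for some $g$.*

*Proof.* Regard $H=\mathbb C$ as a real Hilbert space, and let $K=[0,\infty)$. Put
$$e=\omega+\mathrm i\sqrt{\delta^2-\omega^2},\qquad w=\tau-\mathrm i\sqrt{k^2-\tau^2}.$$
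Let $A,C,E,F$ be the inclusion of $K$ in $H$, and define
$$\eta(u,v)=e(u-v),\qquad N(x,y)=\frac\xi\omega x,\qquad M(x,y)=-\frac\varrho\omega x-wy,$$
$$a(u,v)=c\langle u,v\rangle,\qquad b(u,v)=-q\langle u,v\rangle.$$
Since $|e|=\delta$ and $|w|=k$, all the hypotheses hold. Moreover,
$$\langle w,e\rangle=\omega\tau-\sqrt{(\delta^2-\omega^2)(k^2-\tau^2)}.$$
For $g=-e$, problem (2.1) reads $(mu-\delta^2)(v-u)\ge0$ for all $v\ge0$. For each $u\ge0$ this fails at $v=u+1$. ∎

**REMARK 4.1.** Let $d$ be the bound of the form $a$. The proof in [12] rests on its inequality (3.11), which says that for some $\mu>0$,
$$\delta\sqrt{1-2\mu\tau+\mu^2k^2}+\mu(d+q)<\omega+\mu(\xi+\varrho).\tag{4.1}$$
With $e,w$ defined as above,
$$\omega-\mu\langle w,e\rangle=\langle1-\mu w,e\rangle\le\delta\sqrt{1-2\mu\tau+\mu^2k^2}.$$
Hence (4.1) implies $m>c+d$. As $c>0$ in [12], this is strictly stronger than $m>0$.

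The conditions printed in the statement of [12, Theorem 3.1] do not imply (4.1), and they do not ensure solvability. In Theorem 4.1 take $\omega=\delta=\xi=\varrho=\tau=k=c=1$ and $q=4$, so that $d=1$ and $m=0$. All structural hypotheses of [12] hold. In the notation of that paper $j=2$ and $p=-4$, and for $\mu=3$ its conditions (3.1) and (3.3) read $2>0$ and $6>2$. Nevertheless there is no solution. That theorem should therefore be read with (4.1) as its hypothesis, and it is then contained in the results of Section 3.

Our last theorem concerns the regularity hypotheses.

**THEOREM 4.2.** *For each $\gamma\in(0,1)$ there are a separable Hilbert space $H=K$, a continuous kernel $\eta$, and continuous data satisfying (C1)–(C6) with $m>0$ and $\varphi=0$, such that:*

(a) *$T$ is Hölder continuous with exponent $\gamma$ on bounded sets;*

(b) *condition (P) holds for every $\Lambda\ge0$, and (3.4) is solvable for every $g$;*

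(c) *problem (2.1) has no solution for $g=0$.*

*Proof.* We combine a shift towards remote coordinates, as in Kakutani's example [8], with Schoenberg's Gaussian embedding [18], and we use them at all dyadic scales.

*Step 1: one scale.* Let $X=\ell^2$, and let $H$ consist of the square summable families $u=(u_{n,i})_{n\ge1,\,i\in\mathbb Z}$ with $u_{n,i}\in X$. Write $u_n=(u_{n,i})_{i\in\mathbb Z}$. Identify the separable space $\bigoplus_{j\ge0}H^{\otimes j}$ with $X$, and put
$$\chi(u)=\exp(-\|u\|^2/2)\big(u^{\otimes j}/\sqrt{j!}\big)_{j\ge0}.$$
Then $\langle\chi(u),\chi(v)\rangle=\exp(-\|u-v\|^2/2)$. In particular, $\|\chi(u)\|=1$ and $\chi$ is nonexpansive.

Let $\phi(t)=\min\{1,\max\{0,2-t\}\}$, $w_0(u)=1$, and $w_n(u)=\min\{1,\|u_n\|\}$ for $n\ge1$. For $n\ge0$ define
$$t_n(u)=\Big(\sum_{j>n}\|u_j\|^2\Big)^{1/2},\qquad\psi_n(u)=w_n(u)\phi(t_n(u)).$$
Let $n(u)$ be the least $n\ge0$ with $t_n(u)<2$. Then $\psi_n(u)=0$ for $n<n(u)$, and $\sum_{n\ge n(u)}w_n(u)^2\le5$.

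If $n_0$ is the least $n$ with $t_n(u)\le1$, then $\psi_n(u)=w_n(u)$ for $n\ge n_0$. Either $n_0=0$ or $t_{n_0-1}(u)>1$, and in both cases $\sum_{n\ge n_0}w_n(u)^2\ge1$. Thus the sequence $\psi(u)=(\psi_n(u))_{n\ge0}$ satisfies
$$1\le\|\psi(u)\|\le\sqrt5.\tag{4.2}$$

Given $u,v$, assume by symmetry that $n(v)\le n(u)$, and write
$$\psi_n(u)-\psi_n(v)=(w_n(u)-w_n(v))\phi(t_n(u))+w_n(v)\big(\phi(t_n(u))-\phi(t_n(v))\big).$$
The last term vanishes for $n<n(v)$, and $|t_n(u)-t_n(v)|\le\|u-v\|$. Hence $\|\psi(u)-\psi(v)\|\le(1+\sqrt5)\|u-v\|$. It follows that
$$\Phi(u)=(\psi_{n-1}(u)\chi(u))_{n\ge1}\in\ell^2(\mathbb N;X)$$
satisfies $\|\Phi(u)-\Phi(v)\|\le6\min\{1,\|u-v\|\}$. Also, $\Phi(u)$ is supported on the indices $n>n(u)$.

*Step 2: all scales.* Define $S$ by
$$(Su)_{\cdot,i}=\begin{cases}2^{-i\gamma}\Phi(2^iu),&i\ge0,\\2^{-i\gamma}\big(\Phi(2^iu)-\Phi(0)\big),&i<0.\end{cases}$$
Then $S0\in H$. Summing two geometric series gives a constant $L>0$, depending only on $\gamma$, such that
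$$\|Su-Sv\|^2\le36\sum_{i\in\mathbb Z}4^{-i\gamma}\min\{1,4^i\|u-v\|^2\}\le L^2\|u-v\|^{2\gamma}.\tag{4.3}$$
In particular, $S$ maps $H$ into $H$.

Let $P_{n,i}$ be the orthogonal projection onto the coordinates $(j,i)$ with $j>n$. If $n\ge n(2^iu)$, then $\|P_{n,i}u\|\le2\cdot2^{-i}$. Taking $n=n(2^iu)$ with $i\ge0$ and using (4.2), we find
$$\|P_{n,i}(Su+3u)\|\ge2^{-i\gamma}-6\cdot2^{-i}.$$
The right-hand side is positive for large $i$. Therefore
$$Su+3u\ne0,\quad\forall u\in H.\tag{4.4}$$

*Step 3: the kernel.* Let $x=u-v\ne0$ and $y=Su-Sv$. Fix $\varepsilon_0\in(0,1]$ with $\varepsilon_0^{1-\gamma}\le1/(10L)$. Choose $i\in\mathbb Z$ such that $\varepsilon=2^{-i}/\|x\|$ lies in $(\varepsilon_0/2,\varepsilon_0]$. By symmetry we may assume $n:=n(2^iu)\ge n(2^iv)$.

Since $2^i\|x\|\ge1$, the distance from $\chi(2^iu)$ to the line spanned by $\chi(2^iv)$ is at least $\sqrt{1-\exp(-1)}>1/2$. Apply this in each coordinate $(j,i)$ with $j>n$, and use (4.2). Together with the bound from Step 2, this gives
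$$\|P_{n,i}y\|\ge\tfrac12\,2^{-i\gamma},\qquad\|P_{n,i}x\|\le4\cdot2^{-i}.$$
In particular $y\ne0$. Define
$$\eta(u,v)=x+\frac{\|x\|}{\|y\|}\,y,\qquad\eta(u,u)=0.$$
This mapping is continuous and skew-symmetric, and $\|\eta(u,v)\|\le2\|x\|$. By (4.3), $\|x\|/\|y\|\ge\|x\|^{1-\gamma}/L$. Hence
$$\|\eta(u,v)\|\ge\|P_{n,i}\eta(u,v)\|\ge\Big(\frac{\varepsilon^\gamma}{2L}-4\varepsilon\Big)\|x\|\ge\varepsilon\|x\|\ge\frac{\varepsilon_0}2\|x\|.$$
The two summands of $\eta(u,v)$ have equal norms, so
$$\langle\eta(u,v),x\rangle=\frac{\|x\|}{\|y\|}\langle\eta(u,v),y\rangle=\frac12\|\eta(u,v)\|^2\ge\frac{\varepsilon_0^2}8\|x\|^2.$$
Thus $\eta$ is a kernel with $\omega=\varepsilon_0^2/8$ and $\delta=2$, and $\langle Su-Sv,\eta(u,v)\rangle\ge0$.

*Step 4: the data.* Take $A=S+I$, $C=E=F=I$, $N(x,y)=x$, $M(x,y)=-x-y$, $a(u,v)=\langle u,v\rangle$ and $b=-a$. Conditions (C1)–(C6) hold with $\xi=\varrho=\omega$ and $\tau=k=c=q=1$. We have $m=3\omega>0$, $\varphi=0$ and $T=S+3I$, so (a) follows from (4.3). The proof of Corollary 3.1 gives (b), and also shows that $Bu=\{0\}$ for all $u$. A solution for $g=0$ would therefore satisfy $Tu=0$, contrary to (4.4). ∎

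**REMARK 4.2.** By Theorem 4.2, the smoothness of $\eta$ cannot be omitted from Theorem 3.1. Likewise, the exponent $\beta$ in Theorem 3.2 cannot be replaced by any number below $1$ that is independent of the kernel. We have not determined whether $(\delta-\omega)/(\delta+\omega)$ is the least admissible exponent for a fixed ratio $\delta/\omega>1$.
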